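\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,hyperref}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\theoremstyle{definition} \newtheorem{definition}{Definition}
\theoremstyle{plain} \newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Convex Optimization with Consistent Gradient Estimators\\ Needs Only Logarithmically Many Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consistent gradient estimator turns a large enough batch of data into an accurate gradient at any point fixed in advance. Chen and Luss (2018) showed that stochastic gradient descent keeps its usual rates with such an estimator, provided that every update draws a new batch. We determine how many batches are needed. Suppose that one batch has root-mean-square error $\delta$ at each fixed point; it may be biased, discontinuous, and badly wrong at points that depend on the data. For $1$-Lipschitz convex objectives on the unit ball of $\real^d$, the best optimization error attainable from $m$ batches is $\min\{1,\delta d^{1/(2m)}\}$, up to powers of $\log d$. In particular, $O(\log d)$ batches give error $O(\delta\sqrt{\log d})$, so minimizing a convex function takes little more data than estimating one of its gradients. Earlier general guarantees use a number of batches polynomial in the dimension or in the inverse accuracy. The logarithm is necessary, even for unbiased estimators: when $\delta\le\varepsilon^6$, the number of batches required for error $\varepsilon$ is $\Theta(\min\{\varepsilon^{-2},1+\log d/\log(1/\delta)\})$. The results concern the amount of data; our procedure is not computationally efficient.
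\end{abstract}

\section{Introduction}
We wish to minimize a convex function $f$ over a convex set $S\subset\real^d$ when its gradient $h(w)$ can only be estimated from data. If $f$ is an expected loss, one example gives an unbiased estimate, and stochastic gradient descent (SGD) reaches error $\varepsilon$ with $O(\varepsilon^{-2})$ examples. This is also the number needed to estimate a \emph{single} gradient to accuracy $\varepsilon$. In terms of data, the optimization comes for free.

Many estimators are not averages of unbiased terms. Examples include layer-wise sampling for graph networks~\citep{FastGCN}, nested simulation, and robust mean estimation~\citep{Prasad}. \citet{ChenLuss} studied SGD with estimators that are merely \emph{consistent}, meaning that they converge in probability as the sample size grows. Under an exponential tail condition, they recovered the iteration counts of unbiased SGD. We ask whether the economy in data can be recovered too.

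\subsection{Limitation of Fresh Sampling and Remedy: Reuse in Stages}
For convex objectives, the analysis of \citet{ChenLuss} runs $T\asymp\varepsilon^{-2}$ updates. Each needs a gradient of accuracy about $\varepsilon$ conditionally on the past, and so each consumes a new large sample. The optimization therefore costs $T$ times as much data as one gradient. The same factor appears whenever a black-box gradient estimator is analyzed by sample splitting~\citep{Prasad}. The following definition isolates it.

\begin{definition}\label{def:accurate}
A \emph{batch} $\xi$ is the random data used by an estimator $g(w;\xi)$. The estimator is \emph{$\delta$-accurate} if
\[
\mean\|g(w;\xi)-h(w)\|^2\le\delta^2\quad\text{for every fixed } w\in S.
\]
\end{definition}

Once drawn, a batch can be evaluated at any number of points. We show that about $\log d$ batches suffice, however large $T$ is. Our procedure has one stage per batch. Each stage produces a probability distribution on $S$, which may put only an exponentially small mass on good points. The next stage searches within that distribution and divides the exponent by a constant.

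\subsection{Distinctions between Fixed and Data-Dependent Points}
Definition~\ref{def:accurate} says nothing about points computed from $\xi$. Two examples show the difficulty. In both, $S$ is the unit ball, $f(w)=\|w\|^2/2$, and $\xi$ is uniform on the unit sphere.

\paragraph{An accurate estimator can be wrong somewhere for every batch.}
Let $g(w;\xi)=w-\xi$ if $\langle\xi,w\rangle>1/2$, and $g(w;\xi)=w$ otherwise. The mean squared error at each point is at most $e^{-d/8}$. Yet every batch presents $w=\xi$, a maximizer of $f$, as a local minimizer.

\paragraph{An accurate estimator can lead the iterates to the place where it is wrong.}
Let $g(w;\xi)=w-\xi$ if $\langle\xi,w\rangle>t/2$, and $g(w;\xi)=w-t\xi$ otherwise. The mean squared error is at most $t^2+e^{-dt^2/8}$, which is $O(d^{-1}\log d)$ for suitable $t$. Gradient descent on this batch with unit step size, started at the true minimizer, moves to $t\xi$, then to $\xi$, and stays there.

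\subsection{Contributions of This Work}
We characterize what $m$ batches of a $\delta$-accurate estimator can achieve. Theorems~\ref{thm:sc} and~\ref{thm:convex} give upper bounds that need no continuity, monotonicity, or unbiasedness of the estimator. The bounds do not involve the Lipschitz constant or the smoothness of $f$. Theorem~\ref{thm:lower} gives a lower bound for all procedures, regardless of their running time. The two sides match (Theorem~\ref{thm:minimax}): the error scales as $\delta\sqrt d$ with one batch, $\delta d^{1/4}$ with two, $\delta d^{1/6}$ with three, and so on.

Two consequences follow. Under the tail condition of \citet{ChenLuss}, the factor $\varepsilon^{-2}$ in the number of batches becomes $\log d$ (Theorem~\ref{thm:tail}). Moreover, the sample complexity bound of \citet{Foster} for making the gradient small extends to nonconvex sampled losses, up to logarithmic factors (Theorem~\ref{thm:grad}).

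To our knowledge, no earlier result for general estimators uses a number of batches that is subpolynomial in both $d$ and $1/\varepsilon$.

\section{Motivating Application: Reusing Sampled Graph Nodes}
In the integral formulation of a one-layer graph convolutional network~\citep{FastGCN}, the gradient has the form $\int q(B(v))\,dP(v)$. Here $B(v)=\int\wh A(v,u)X(u)\,dP(u)$ aggregates node features, and the nonlinear map $q$ depends on the weights. A batch consists of $s$ output nodes and $t$ input nodes, and the estimator replaces both integrals by averages. It is biased. If $\wh AX$ is bounded and $q$ is bounded and Lipschitz, uniformly in the weights, it is $\delta$-accurate with $\delta^2=O(1/s+1/t)$.

Fetching or labeling a node is paid for once, after which the node can be used at any value of the weights. The relevant cost is then the number of distinct batches. For the raw estimator and the cross-entropy loss, each batch defines a convex function, and reuse can be justified by the stability of regularized minimization~\citep{SSSS,Foster}. That argument is lost when the estimator is clipped, aggregated robustly, or corrected for bias by extrapolation, since it need no longer be the gradient of a convex function. Definition~\ref{def:accurate} covers these variants as well.

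\section{Setting and Notations}
The set $S\subset\real^d$ is compact, convex, and contained in a Euclidean ball of radius $D$, which we center at the origin. We fix a measurable choice of subgradients $h(w)$ and say that $f$ is \emph{$l$-strongly convex} if
\begin{equation}\label{eqn:sc}
f(v)\ge f(w)+\langle h(w),v-w\rangle+\frac l2\|v-w\|^2\quad\text{for all } v,w\in S.
\end{equation}
The case $l=0$ is convexity. A minimizer over $S$ is denoted by $w^*$.

\begin{definition}
An \emph{$m$-batch procedure} receives the functions $g(\cdot;\xi_1),\ldots,g(\cdot;\xi_m)$ for independent batches $\xi_1,\ldots,\xi_m$ and returns a possibly randomized point $\wh w\in S$. It knows $S$ and the constants in the assumptions.
\end{definition}

Logarithms are natural unless indicated, and $\KL$ is relative entropy. Throughout,
\[
\Lambda=\lceil\log(32d)\rceil .
\]

\section{Convergence Results}

\subsection{Assumptions}
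The following two assumptions are in force unless a theorem replaces them.

\begin{assumption}\label{assp:acc}
The estimator $g$ is jointly measurable and $\delta$-accurate, with $\delta>0$.
\end{assumption}

\begin{assumption}\label{assp:G}
There is a finite $G$ with $\|h(w)\|\le G$ on $S$.
\end{assumption}

In the upper bounds, $G$ affects only the number of updates made within a stage.

\subsection{The Procedure}\label{sec:proc}
Let $f$ be $l$-strongly convex with $l>0$. Fix an integer $T\ge\max\{4G^2/\delta^2,\,2dl^2G^2D^2/\delta^4\}$ and put
\begin{equation}\label{eqn:param}
b=(32d)^{1/m},\qquad \beta_j=\frac{2dl}{\delta^2b^{j}},\qquad \gamma_j=\frac{\beta_j}{T},\qquad j=1,\ldots,m.
\end{equation}
Stage $j$ makes $T$ updates, all on the batch $\xi_j$, using the perturbed gradients
\begin{equation}\label{eqn:noisy}
\wt g_t=g(w_t;\xi_j)+\sqrt{l/\gamma_j}\,z_t,\qquad z_t\sim N(0,I_d)\text{ independent}.
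\end{equation}
Let $Q_j$ be the distribution of the output of stage $j$ over the Gaussian vectors, with the batches held fixed. It is determined by $g(\cdot;\xi_1),\ldots,g(\cdot;\xi_j)$, so the procedure may use it.

Stage $1$ is projected SGD from a fixed $w_1\in S$:
\[
w_{t+1}=\Pi_S\Big(w_t-\frac{2}{l(t+1)}\wt g_t\Big),\qquad\text{with output }\ \frac{2}{T(T+1)}\sum_{t=1}^Tt\,w_t .
\]
Stage $j\ge2$ starts from $p_1=Q_{j-1}$ and iterates
\begin{equation}\label{eqn:ew}
w_t=\int v\,p_t(dv),\qquad
p_{t+1}(dv)\propto\exp\Big(-\gamma_j\Big[\langle\wt g_t,v-w_t\rangle+\frac l2\|v-w_t\|^2\Big]\Big)p_t(dv).
\end{equation}
Its output is $\frac1T\sum_{t\le T}w_t$. The procedure returns $\wh w\sim Q_m$.

\subsection{Results}
We start with strong convexity. SGD with a new batch at every update has an error bound of order $G^2/(lm)+\delta^2/l$, so it needs about $G^2/\delta^2$ batches to reach the floor $\delta^2/l$. Methods for adaptive data analysis~\citep{Dwork} permit reuse. For example, \citet{FS} answer $k$ adaptively chosen scalar estimators with roughly $\sqrt k$ batches. A gradient consists of $d$ scalars, so this route costs a power of $d$. The next theorem avoids both costs.

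\begin{theorem}\label{thm:sc}
Let $f$ be $l$-strongly convex with $l>0$. For every $m\ge1$, with probability at least $3/4$, the procedure of Section~\ref{sec:proc} satisfies
\[
f(\wh w)-f(w^*)\le 12\,m\,(32d)^{1/m}\,\frac{\delta^2}{l}.
\]
For $m=\Lambda$, the right-hand side is at most $33\Lambda\delta^2/l$.
\end{theorem}

Regularization gives the convex case, and repetition raises the confidence.

\begin{theorem}\label{thm:convex}
Let $f$ be convex.
\begin{enumerate}
\item[(a)] For every $m\ge1$, there is an $m$-batch procedure that, with probability at least $3/4$, achieves
\[
f(\wh w)-f(w^*)\le5\sqrt m\,(32d)^{1/(2m)}\,\delta D .
\]
\item[(b)] For every $\rho\in(0,1)$, there is a procedure with $O(\Lambda\log(2/\rho))$ batches that, with probability at least $1-\rho$, achieves $f(\wh w)-f(w^*)\le13\sqrt\Lambda\,\delta D$.
\end{enumerate}
\end{theorem}

Classical lower bounds~\citep{NY} count evaluations of the gradient. They do not apply here, since one batch offers unlimited evaluations. The following bound holds even if the procedure sees the batches themselves and knows the family of instances.

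\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $K\ge m\ge1$ and $d\ge1$ be integers, let $D,G,\delta>0$, and let $S$ be the ball of radius $D$. There is a finite family of smooth convex objectives with \emph{unbiased} estimators, satisfying Assumptions~\ref{assp:acc} and~\ref{assp:G}, such that every $m$-batch procedure has
\begin{equation}\label{eqn:lower}
f(\wh w)-f(w^*)\ge\frac{cD}{\sqrt K}\,\min\Big\{G,\ \frac{\delta}{K^8}\Big(\frac d\Lambda\Big)^{\frac1{2m}-\frac1{2K}}\Big\}
\end{equation}
with probability at least $1/3$ on some member of the family.
\end{theorem}

To combine the bounds, let $S$ be the unit ball and $G=1$. Define $\Err(m,d,\delta)$ as the infimum of the errors that an $m$-batch procedure can guarantee, with probability at least $3/4$, for all convex objectives and all $\delta$-accurate estimators.

\begin{theorem}\label{thm:minimax}
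The following statements hold with absolute constants.
\begin{enumerate}
\item[(a)] For all $m,d\ge1$ and $0<\delta\le1$,
\[
c'\Lambda^{-9}\min\{1,\delta d^{1/(2m)}\}\le\Err(m,d,\delta)\le29\sqrt\Lambda\,\min\{1,\delta d^{1/(2m)}\}.
\]
\item[(b)] For $0<\varepsilon\le1/5$ and $0<\delta\le\varepsilon^6$, the least $m\ge1$ with $\Err(m,d,\delta)\le\varepsilon$ is
\[
\Theta\Big(\min\Big\{\frac1{\varepsilon^2},\ 1+\frac{\log d}{\log(1/\delta)}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

The factor $d^{1/m}$ in Theorem~\ref{thm:sc} is therefore also optimal up to powers of $\Lambda$. Indeed, regularization converts any bound $A\delta^2/l$ into the bound $\sqrt{2A}\,\delta D$ for convex objectives.

We now return to consistent estimators $g^N$ built from $N$ samples. \citet{ChenLuss} assume an exponential tail for the relative error along the iterates. We use the same condition at each fixed point, with a common constant $C\ge1$ and a positive function $\tau$:
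\begin{equation}\label{eqn:tail}
\Pr\big(\|g^N(w)-h(w)\|>\eta\|h(w)\|\big)\le Ce^{-N\tau(\eta)}\quad\text{for all } w\in S,\ \eta\in(0,1).
\end{equation}
No moment of $g^N$ needs to exist.

\begin{theorem}\label{thm:tail}
Let $f$ be convex, and assume~\eqref{eqn:tail} in place of Assumption~\ref{assp:acc}. Given $\varepsilon,\rho\in(0,1)$, put $\eta=\varepsilon/(19\sqrt\Lambda)$. Then $O(\Lambda\log(2/\rho))$ batches of size $N=\lceil\tau(\eta)^{-1}\log(4C/\eta^2)\rceil$ suffice to achieve $f(\wh w)-f(w^*)\le\varepsilon GD$ with probability at least $1-\rho$.
\end{theorem}

\subsection{Interpretation}
The proof of Theorem~\ref{thm:sc} compares each stage with an ideal run that uses the true gradient in~\eqref{eqn:noisy}. The ideal iterates are independent of the current batch, so pointwise accuracy bounds the relative entropy of the ideal output with respect to $Q_j$. A generalization argument would require this quantity to be small, which takes a large perturbation and gives the one-batch error $\delta\sqrt d$. We allow it to be as large as $d/b$ after the first stage. In the second stage, $d/b$ takes the place of the dimension, and the relative entropy falls to $d/b^2$. After $m$ stages it is $1/32$, and the actual and ideal outputs are close in distribution.

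The lower bound has the same geometric decay. The objective is indexed by a bit string, and a batch reveals all but a fraction $q$ of the bits. A point that has made progress carries an approximation of the string. An independent batch corrects most errors of this approximation and hence gives an accurate gradient. However, no computation recovers the fraction $q^m$ of bits that all $m$ batches miss.

Theorem~\ref{thm:minimax}(b) thus identifies when one batch per update is the right prescription. In dimension $\delta^{-\Omega(\varepsilon^{-2})}$ it is optimal, no matter how small $\delta$ is. In dimension polynomial in $1/\delta$, a constant number of batches is enough. The lower bound in (b) uses unbiased estimators and the upper bound permits bias, so unbiasedness does not change the answer.

\subsection{Remarks}
If $\tau(\eta)=\eta^a$, Theorem~\ref{thm:tail} lowers the total sample size in the convex result of \citet{ChenLuss} from $\varepsilon^{-2-a}$ to $\varepsilon^{-a}$, up to logarithms. Multilevel methods~\citep{Hu,PaingJacot} also reduce the cost of optimization to roughly that of one accurate gradient, and they do so efficiently. They need a hierarchy of cheaper, cruder estimators, with cost growing at least quadratically in the inverse accuracy. Our results use a single accuracy level. They therefore also cover estimators that converge faster, and estimators that are useless below some large sample size.

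\citet{Foster} showed that a point with gradient norm $\varepsilon$ of an $L$-smooth convex risk can be learned from $O(\sigma^2\varepsilon^{-2}\log^3(LD/\varepsilon))$ samples, where $\sigma^2$ is the gradient variance. Their bound requires every sampled loss to be convex, and they ask in a footnote whether this requirement can be dropped. Without it, their bound has an additional term of order $\sqrt{LD/\varepsilon}$. Combining Theorem~\ref{thm:convex} with the recursive regularization of \citet{AllenZhu}, which they also use, removes that term at the price of logarithms of the dimension.

\begin{theorem}\label{thm:grad}
Replace Assumptions~\ref{assp:acc} and~\ref{assp:G} by the following. The function $f$ is convex and $L$-smooth on $\real^d$, it has a minimizer of norm at most $D$, and one sample gives an unbiased gradient estimator with variance at most $\sigma^2$ at every point. Let $0<\varepsilon\le LD$, $\rho\in(0,1)$, and $J=\lceil\log_2(2LD/\varepsilon)\rceil$. Then
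\[
O\Big(\Big(1+\frac{\sigma^2J^2\Lambda}{\varepsilon^2}\Big)J\Lambda\log\frac{2J}\rho\Big)
\]
samples suffice to find $\wh w$ with $\|\nabla f(\wh w)\|\le\varepsilon$ with probability at least $1-\rho$.
\end{theorem}

\section{Concluding Remarks}
For convex objectives, the ability to estimate a gradient at any fixed point implies the ability to optimize with nearly the same amount of data. The overhead is logarithmic in the dimension and cannot be removed.

Several ingredients come from earlier work. The update~\eqref{eqn:ew} is exponential weights with a quadratic surrogate loss~\citep{Hoeven}. The cancellation of its Gaussian term against its quadratic term is the martingale behind stochastic localization~\citep{Eldan}. Relative entropy bounds for noisy iterations are standard~\citep{Pensia}, and private optimization already replaces the dimension by the size of the search region~\citep{Talwar}. Using one stage's posterior as the next stage's prior appears in PAC-Bayesian analysis~\citep{Wu}. Our contribution on this side is the recursion in which a stage that almost always fails still shrinks the effective dimension of the next. The lower bound combines the hard function of \citet{NY} with the sparse parity sketches of \citet{KOR}, used at a sequence of scales.

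Three limitations remain. First, the integrals in~\eqref{eqn:ew} depend on exponentially rare outcomes of the preceding stage. We do not know an efficient implementation and do not propose the procedure as a training algorithm. Second, the powers of $\Lambda$ in Theorem~\ref{thm:minimax}(a) do not match, and we do not know whether polylogarithmically many batches can reach error $O(\delta D)$. Third, the estimators in Theorem~\ref{thm:lower} are general vector fields; we do not show that they can be taken to be gradients of differentiable sampled losses.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{AllenZhu} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.
\bibitem[Chen and Luss(2018)]{ChenLuss} J. Chen and R. Luss. Stochastic gradient descent with biased but consistent gradient estimators. arXiv:1807.11880, 2018.
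\bibitem[Chen et al.(2018)]{FastGCN} J. Chen, T. Ma, and C. Xiao. FastGCN: Fast learning with graph convolutional networks via importance sampling. In \emph{ICLR}, 2018.
\bibitem[Dwork et al.(2015)]{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.
\bibitem[Eldan(2013)]{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.
\bibitem[Feldman and Steinke(2017)]{FS} V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. In \emph{COLT}, 2017.
\bibitem[Foster et al.(2019)]{Foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019. arXiv:1902.04686.
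\bibitem[Hu et al.(2021)]{Hu} Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. In \emph{NeurIPS}, 2021.
\bibitem[Kushilevitz et al.(2000)]{KOR} E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM Journal on Computing}, 30, 2000.
\bibitem[Lacoste-Julien et al.(2012)]{LSB} S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem[Nemirovski and Yudin(1983)]{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Paing and Jacot(2026)]{PaingJacot} A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
\bibitem[Pensia et al.(2018)]{Pensia} A. Pensia, V. Jog, and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. In \emph{ISIT}, 2018.
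\bibitem[Prasad et al.(2020)]{Prasad} A. Prasad, A. S. Suggala, S. Balakrishnan, and P. Ravikumar. Robust estimation via robust gradient estimation. \emph{Journal of the Royal Statistical Society B}, 82, 2020.
\bibitem[Shalev-Shwartz et al.(2009)]{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In \emph{COLT}, 2009.
\bibitem[Talwar et al.(2014)]{Talwar} K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.
\bibitem[van der Hoeven et al.(2018)]{Hoeven} D. van der Hoeven, T. van Erven, and W. Kot{\l}owski. The many faces of exponential weights in online learning. In \emph{COLT}, 2018.
\bibitem[Wu et al.(2024)]{Wu} Y.-S. Wu, Y. Zhang, B.-E. Ch\'erief-Abdellatif, and Y. Seldin. Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no information loss. In \emph{NeurIPS}, 2024.
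\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Lemmas}
The \emph{ideal run} of stage $j$ is obtained by replacing $g(w_t;\xi_j)$ with $h(w_t)$ in~\eqref{eqn:noisy}. For $j\ge2$, it still starts from the actual distribution $Q_{j-1}$. Let $P_j$ be the distribution of its output, with the batches held fixed. The ideal run depends on $\xi_1,\ldots,\xi_{j-1}$ and not on $\xi_j$. Both $P_j$ and $Q_j$ are supported on $S$.

\begin{lemma}\label{lem:kl}
For every $j$, we have $\mean\KL(P_j\|Q_j)\le d\,b^{-j}$.
\end{lemma}

\begin{proof}
Fix the batches. In the ideal and actual runs, $w_t$ is the same function of $\wt g_1,\ldots,\wt g_{t-1}$, and the output is the same function of the whole sequence. Given the past, $\wt g_t$ is Gaussian with covariance $(l/\gamma_j)I_d$. Its mean is $h(w_t)$ in the ideal run and $g(w_t;\xi_j)$ in the actual one. Data processing and the chain rule give
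\[
\KL(P_j\|Q_j)\le\frac{\gamma_j}{2l}\sum_{t=1}^T\int\|h(w)-g(w;\xi_j)\|^2\,\mu_t(dw),
\]
where $\mu_t$ is the distribution of $w_t$ in the \emph{ideal} run. Since $\mu_t$ does not depend on $\xi_j$, Tonelli's theorem and Assumption~\ref{assp:acc} bound the expectation of each integral by $\delta^2$. The total is at most $\beta_j\delta^2/(2l)=d\,b^{-j}$.
\end{proof}

\begin{lemma}\label{lem:ew}
Fix the batches and let $j\ge2$. For every distribution $P$ on $S$,
\[
\int f\,dP_j\le\int f\,dP+\frac{\KL(P\|Q_{j-1})}{\beta_j}+\frac{\gamma_jG^2D^2}{2}.
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_j$. Expectations in this proof are over the Gaussian vectors of the ideal run. Put
\[
\ell_t(v)=\gamma\langle h(w_t),v-w_t\rangle+\sqrt{\gamma l}\,\langle z_t,v-w_t\rangle+\frac{\gamma l}2\|v-w_t\|^2,
\]
so that $p_{t+1}\propto e^{-\ell_t}p_t$. The normalizing constants telescope:
\[
Z:=\int e^{-\sum_{t\le T}\ell_t}\,dQ_{j-1}=\prod_{t=1}^T\int e^{-\ell_t}\,dp_t .
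\]
For every $x$, we have $\mean\exp(-\sqrt{\gamma l}\langle z_t,x\rangle-\gamma l\|x\|^2/2)=1$. Conditionally on $z_1,\ldots,z_{t-1}$, Jensen's inequality therefore gives
\[
\mean_{z_t}\log\int e^{-\ell_t}\,dp_t\le\log\int e^{-\gamma\langle h(w_t),v-w_t\rangle}\,p_t(dv)\le\frac{\gamma^2G^2D^2}{2}.
\]
The last step is Hoeffding's lemma: under $p_t$, the variable $\langle h(w_t),v-w_t\rangle$ has mean zero and lies in an interval of length $2GD$. Hence $\mean\log Z\le T\gamma^2G^2D^2/2$.

On the other hand, the variational formula for relative entropy gives
\[
\log Z\ge-\sum_{t=1}^T\int\ell_t\,dP-\KL(P\|Q_{j-1}).
\]
The term involving $z_t$ has mean zero, so~\eqref{eqn:sc} implies $\mean\int\ell_t\,dP\le\gamma\big(\int f\,dP-\mean f(w_t)\big)$. Combining the two bounds on $\mean\log Z$ and dividing by $\gamma T=\beta_j$, we obtain
\[
\frac1T\sum_{t=1}^T\mean f(w_t)\le\int f\,dP+\frac{\KL(P\|Q_{j-1})}{\beta_j}+\frac{\gamma G^2D^2}2 .
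\]
By convexity, the left-hand side is at least $\int f\,dP_j$.
\end{proof}

The remaining lemmas serve the lower bound. For an integer $K\ge1$, put
\[
\alpha=\frac1{12K^{3/2}},\qquad\kappa=\log\frac4{\alpha^2},\qquad
\phi(x)=\max_{\pi}\Big\{\sum_{k=1}^K\pi_k(x_k-4\alpha k)-\frac\alpha2\|\pi\|^2\Big\},
\]
where $x\in\real^K$ and $\pi$ ranges over probability vectors.

\begin{lemma}\label{lem:phi}
The function $\phi$ is convex and $(1/\alpha)$-smooth, with $\|\nabla\phi\|\le1$. Moreover:
\begin{enumerate}
\item[(i)] Suppose that $|x_k|,|x'_k|<\alpha$ for all $k>j$, where $0\le j\le K$, and put $j^+=\min\{j+1,K\}$. Then $\nabla\phi(x)$ and $\nabla\phi(x')$ vanish beyond coordinate $j^+$, and
$\|\nabla\phi(x)-\nabla\phi(x')\|^2\le\alpha^{-2}\sum_{k\le j^+}(x_k-x'_k)^2$.
\item[(ii)] If $|x_K|<\alpha$, then $\phi(x)\ge-1/(2\sqrt K)$. If every $x_k$ equals $-1/\sqrt K$, then $\phi(x)\le-1/\sqrt K$.
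\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_k=x_k-4\alpha k$. As a maximum of affine functions, $\phi$ is convex. Its gradient is the unique maximizer $\pi$, which is the projection of $y/\alpha$ onto the simplex. This proves the first claims.

The optimality conditions show that $\pi_k>0$ implies $y_k\ge\max_iy_i-\alpha$. Under the hypothesis of (i), $y_{j+1}-y_k>2\alpha$ for $k\ge j+2$, so $\pi_k=0$. Thus $\pi$ is the projection of $(y_1,\ldots,y_{j^+})/\alpha$ onto the smaller simplex. The same holds for $x'$, and (i) follows because projections are nonexpansive.

For (ii), taking $\pi$ to be the last vertex gives $\phi(x)\ge-\alpha-4\alpha K-\alpha/2\ge-6\alpha K=-1/(2\sqrt K)$. The other claim follows from $\phi(x)\le\max_kx_k$.
\end{proof}

Let $\dist$ denote Hamming distance on $\{0,1\}^B$, where $1\le B\le d$. Define
\[
n=128\,\alpha^{-4}B\Lambda,\qquad r_k=\kappa B^{1-k/K},\quad k=0,\ldots,K.
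\]
Note that $n$ is an integer, $r_0\ge B$, and $r_K=\kappa$.

\begin{lemma}\label{lem:code}
For each $k=1,\ldots,K$, there is a map $u_k$ from $\{0,1\}^B$ to the unit sphere of $\real^n$ with the following properties.
\begin{enumerate}
\item[(i)] $\|u_k(\theta)-u_k(\theta')\|^2\le4\kappa\dist(\theta,\theta')/r_k$ for all $\theta,\theta'$.
\item[(ii)] For every $v\in\real^n$ with $\|v\|\le1$, there is a list of at most $2/\alpha^2$ strings such that every $\theta$ with $|\langle u_k(\theta),v\rangle|\ge\alpha$ is within distance $r_k$ of a listed string.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p=\kappa/(2r_k)$, so that $1/(2B)\le p\le1/2$. Let $A$ be an $n\times B$ matrix of independent Bernoulli($p$) entries, and let the $i$-th coordinate of $u_k(\theta)$ be $(-1)^{(A\theta)_i}/\sqrt n$.

By the Chernoff bound, some column has more than $2pn$ ones with probability at most $Be^{-np/3}\le Be^{-\Lambda}<1/4$. Otherwise, $u_k(\theta)$ and $u_k(\theta')$ differ in at most $2pn\dist(\theta,\theta')$ coordinates. Each contributes $4/n$ to the squared distance, which gives (i).

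The inner product $\langle u_k(\theta),u_k(\theta')\rangle$ depends only on $\theta+\theta'$ modulo $2$. It is an average of $n$ independent signs with mean $(1-2p)^{\dist(\theta,\theta')}$. This mean lies in $[0,\alpha^2/4]$ when the distance exceeds $r_k$. By Hoeffding's inequality, except with probability $2^{B+1}e^{-n\alpha^4/32}<1/4$,
\begin{equation}\label{eqn:orth}
|\langle u_k(\theta),u_k(\theta')\rangle|\le\alpha^2/2\quad\text{whenever }\dist(\theta,\theta')>r_k .
\end{equation}
Fix a matrix for which both (i) and~\eqref{eqn:orth} hold.

Among the strings with $|\langle u_k(\theta),v\rangle|\ge\alpha$, take a maximal subset whose pairwise distances exceed $r_k$. Maximality gives the covering property in (ii). Let the subset have $s$ elements, and add their images with the signs of their inner products with $v$. The Cauchy--Schwarz inequality and~\eqref{eqn:orth} give $s^2\alpha^2\le s+s^2\alpha^2/2$, so $s\le2/\alpha^2$.
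\end{proof}

\begin{lemma}\label{lem:bin}
If $X\sim\Bin(s,q)$ with $q\le1/16$, then $\Pr(X>s/2)\le q$.
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Otherwise, with $X'\sim\Bin(s-1,q)$,
\[
\Pr(X>s/2)\le\mean[X\mathbf 1_{X>s/2}]\le sq\Pr\big(X'\ge\tfrac{s-1}2\big)\le sq\,(2\sqrt q)^{s-1}\le sq\,2^{1-s}\le q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}
Put $e_j=\mean\int f\,dP_j-f(w^*)$.

We use the following result of \citet{LSB}. For an $l$-strongly convex function, projected SGD with the step sizes and averaging of stage $1$, driven by unbiased subgradients with second moment at most $V$, has expected error at most $2V/(l(T+1))$. In the ideal run of stage $1$, we may take $V=G^2+dl/\gamma_1$. By~\eqref{eqn:param} and the choice of $T$,
\[
e_1\le\frac{2d}{\beta_1}+\frac{2G^2}{lT}\le\frac{3b\delta^2}{2l}.
\]
For $j\ge2$, apply Lemma~\ref{lem:ew} with $P=P_{j-1}$, take expectations over the batches, and use Lemma~\ref{lem:kl}:
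\[
e_j\le e_{j-1}+\frac{d\,b^{-(j-1)}}{\beta_j}+\frac{\beta_jG^2D^2}{2T}
\le e_{j-1}+\frac{b\delta^2}{2l}+\frac{\delta^2}{2l}\le e_{j-1}+\frac{b\delta^2}{l}.
\]
Hence $e_m\le3mb\delta^2/(2l)$.

Let $W$ be the set of $w\in S$ with $f(w)-f(w^*)>12mb\delta^2/l$. Markov's inequality gives $\mean P_m(W)\le1/8$. By Lemma~\ref{lem:kl}, $\mean\KL(P_m\|Q_m)\le d\,b^{-m}=1/32$. The inequalities of Pinsker and Jensen now yield
\[
\Pr(\wh w\in W)=\mean Q_m(W)\le\mean P_m(W)+\sqrt{\tfrac12\mean\KL(P_m\|Q_m)}\le\frac14 .
\]
For $m=\Lambda$ we have $b\le e$, which gives the last claim.

\subsection{Proof of Theorem~\ref{thm:convex}}
(a) Apply Theorem~\ref{thm:sc} to $f(w)+l\|w\|^2/2$ with the $\delta$-accurate estimator $g(w;\xi)+lw$ and the gradient bound $G+lD$. With probability at least $3/4$, the error for $f$ is at most $lD^2/2+12mb\delta^2/l$. The choice $l=\sqrt{24mb}\,\delta/D$ makes this equal to $\sqrt{24mb}\,\delta D$.

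(b) Run the procedure of (a) with $m=\Lambda$ independently $k=\lceil\log_4(2/\rho)\rceil$ times, obtaining $v_1,\ldots,v_k$. With probability at least $1-\rho/2$, one of these points has error at most $9\sqrt\Lambda\,\delta D$.

Condition on the points. For a new batch $\xi$, the integral
\[
\int_0^1\big\langle g(v_1+t(v_i-v_1);\xi),\,v_i-v_1\big\rangle\,dt
\]
estimates $f(v_i)-f(v_1)$ with mean squared error at most $4\delta^2D^2$, by Jensen's inequality and Tonelli's theorem. It is therefore within $4\delta D$ of its target with probability at least $3/4$. Take the median over $\lceil8\log(2k/\rho)\rceil$ new batches. By Hoeffding's inequality, all $k$ medians are within $4\delta D$ of their targets with probability at least $1-\rho/2$.

Return the point with the smallest median. Its error is at most $(9\sqrt\Lambda+8)\delta D\le13\sqrt\Lambda\,\delta D$, since $\Lambda\ge4$.

\subsection{Proof of Theorem~\ref{thm:lower}}
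Below, $C$ denotes absolute constants. Put
\[
\nu=\frac1{2m}-\frac1{2K}\in[0,\tfrac12],\qquad
B=\Big\lfloor\frac{d}{128\,\alpha^{-4}K\Lambda}\Big\rfloor,\qquad q=\Big(\frac{32\kappa}B\Big)^{1/m}.
\]
We first assume that $B\ge1$ and $q\le1/16$, and work on the unit ball.

\paragraph{Objectives and batches.}
Since $Kn\le d$, we may take $K$ disjoint blocks $w^{(1)},\ldots,w^{(K)}\in\real^n$ of coordinates of $w$. For $\theta\in\{0,1\}^B$, define
\[
f_\theta(w)=\phi(x(\theta,w)),\qquad x_k(\theta,w)=\langle u_k(\theta),w^{(k)}\rangle .
\]
This function is smooth and convex. The $k$-th block of its gradient is $\partial_k\phi(x(\theta,w))\,u_k(\theta)$, so $\|\nabla f_\theta\|\le1$. A batch is the string $\theta$ with each bit erased independently with probability $q$.

\paragraph{The estimator.}
Given $w$, let $\mathcal L(w)$ consist of the zero string and the $K$ lists that Lemma~\ref{lem:code}(ii) assigns to $w^{(1)},\ldots,w^{(K)}$. All choices are made in lexicographic order, which ensures measurability. The set $\mathcal L(w)$ depends only on $w$ and has at most $M=3K/\alpha^2$ elements.

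Choose the element of $\mathcal L(w)$ that disagrees with the fewest visible bits of the batch. Form $\wh\theta$ by keeping the visible bits and copying the erased ones from that element. The preliminary estimator is $g_0(w;\xi)=\nabla f_{\wh\theta}(w)$, the gradient of the objective indexed by $\wh\theta$.

\paragraph{Accuracy.}
Fix $\theta$ and $w$, and let $r$ be the distance from $\theta$ to $\mathcal L(w)$. Let $j\in\{0,\ldots,K\}$ be the largest index with $r\le2r_j$; it exists because $r\le B\le r_0$. Let $F$ be the event that, for every string in $\mathcal L(w)$, at most half of its disagreements with $\theta$ are erased. By Lemma~\ref{lem:bin}, $\Pr(F^c)\le Mq$.

On $F$, every listed string disagrees with at least $r/2$ visible bits. Both $\theta$ and $\wh\theta$ are then at distance at least $r/2$ from $\mathcal L(w)$. For $k>j$ we have $r/2>r_k$, so Lemma~\ref{lem:code}(ii) gives
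\begin{equation}\label{eqn:small}
|x_k(\theta,w)|<\alpha\quad\text{and}\quad|x_k(\wh\theta,w)|<\alpha\qquad\text{for all }k>j .
\end{equation}

The chosen string disagrees with at most $r$ visible bits, so on $F$ it is within distance $2r$ of $\theta$. Moreover, $\dist(\wh\theta,\theta)$ is the number of its disagreements that are erased. Summing over all listed strings within distance $2r$ of $\theta$ gives
\[
\mean[\mathbf 1_F\dist(\wh\theta,\theta)]\le2Mqr\le4Mqr_j .
\]
Put $j^+=\min\{j+1,K\}$ and $\zeta=\max_{k\le j^+}\|u_k(\wh\theta)-u_k(\theta)\|$. Since $r_j/r_{j^+}\le B^{1/K}$, Lemma~\ref{lem:code}(i) yields
\[
\mean[\mathbf 1_F\zeta^2]\le16\kappa MqB^{1/K}.
\]

Because $\|w\|\le1$, the first $j^+$ coordinates of $x(\wh\theta,w)$ and $x(\theta,w)$ differ by at most $\zeta$ in Euclidean norm. On $F$, Lemma~\ref{lem:phi}(i) applies by~\eqref{eqn:small} and gives
\[
\|g_0(w;\xi)-\nabla f_\theta(w)\|\le\zeta/\alpha+\zeta\le2\zeta/\alpha .
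\]
On $F^c$, the difference is at most $2$. Consequently,
\[
\mean\|g_0(w;\xi)-\nabla f_\theta(w)\|^2\le68\,\alpha^{-2}\kappa MqB^{1/K}=:\delta_0^2 .
\]

\paragraph{Removing the bias.}
Let $\bar g_\theta(w)$ be the mean of $g_0(w;\xi)$. Modify the batch so that, with probability $p_0=1/(10m)$, it carries a flag and reveals all of $\theta$. For a flagged batch, return
\[
g(w;\xi)=\bar g_\theta(w)+\big(\nabla f_\theta(w)-\bar g_\theta(w)\big)/p_0,
\]
and otherwise return $g_0(w;\xi)$. This estimator is unbiased. Its variance is at most
\[
(1-p_0)\delta_0^2+(1-p_0)^2\delta_0^2/p_0\le10m\delta_0^2 .
\]
We have $m\le K$, $\alpha^{-4}\le CK^6$, $\kappa^2\le CK$, $q\le32\kappa B^{-1/m}$, and $B\ge d/(CK^7\Lambda)$. Hence the variance is at most
\[
CK^9B^{-2\nu}\le CK^{16}(d/\Lambda)^{-2\nu}=:\delta_1^2 .
\]

\paragraph{Hardness.}
Draw $\theta$ uniformly. With probability at least $0.9$, no batch is flagged; condition on this event. The number of bits erased in all $m$ batches is $\Bin(B,q^m)$. Given the batches and the internal randomness of the procedure, these bits are independent and uniform. Thus any string computed by the procedure disagrees with $\theta$ on a $\Bin(B,q^m/2)$ number of them. This variable has mean $16\kappa$. By the Chernoff bound, it is at most $r_K=\kappa$ with probability at most $e^{-2\kappa}=\alpha^4/16$.

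Apply this to each string in the list that Lemma~\ref{lem:code}(ii) assigns to $\wh w^{(K)}$. A union bound gives
\[
\Pr\big(|x_K(\theta,\wh w)|\ge\alpha\big)\le\frac2{\alpha^2}\cdot\frac{\alpha^4}{16}<0.01 .
\]
The point with blocks $-u_k(\theta)/\sqrt K$ belongs to the unit ball. By Lemma~\ref{lem:phi}(ii), the error is at least $1/(2\sqrt K)$ with unconditional probability at least $0.89$. The same bound then holds for some fixed $\theta$.

Finally, replace $f_\theta(w)$ by $aDf_\theta(w/D)$ and $g(w;\xi)$ by $a\,g(w/D;\xi)$, where $a=\min\{G,\delta/\delta_1\}$. Both assumptions hold, and the error is at least $aD/(2\sqrt K)$. This is~\eqref{eqn:lower}.

\paragraph{The remaining cases.}
Suppose that $B=0$ or $q>1/16$. Then $B^{1/m}\le512\kappa$. Since $d/\Lambda\le CK^7(B+1)$, it follows that $(d/\Lambda)^\nu\le CK^4$. It therefore suffices to prove a lower bound of order $D\min\{G,\delta\}/\sqrt K$.

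Take $f(w)=\pm a\langle e,w\rangle$, where $e$ is a unit vector and $a=\min\{G,\delta/\sqrt{10m}\}$. Let the estimator equal $\nabla f/p_0$ with probability $p_0$ and zero otherwise. It is unbiased and $\delta$-accurate. With probability at least $0.9$ all $m$ batches are zero, so for one of the two signs the error is at least $aD$ with probability at least $0.45$.

\subsection{Proof of Theorem~\ref{thm:minimax}}
(a) For the upper bound, use Theorem~\ref{thm:convex}(a) with $\min\{m,\Lambda\}$ batches, together with the trivial bound $2$ on the error.

For the lower bound with $m\le\Lambda$, take $K=\Lambda$ in Theorem~\ref{thm:lower} and note that
\[
(d/\Lambda)^{\frac1{2m}-\frac1{2\Lambda}}\ge d^{1/(2m)}/\sqrt{e\Lambda}.
\]
If $m>\Lambda$, then $d^{1/(2m)}\le\sqrt e$. The two linear objectives with opposite gradients of norm $\delta$ share the $\delta$-accurate estimator $g=0$, so $\Err(m,d,\delta)\ge\delta$.

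(b) Consider projected SGD from the origin with one batch per update and step size $1/(2\sqrt m)$. Since $\mean\|g\|^2\le4$, the usual telescoping argument gives $\mean\sum_t\langle g(w_t;\xi_t),w_t-w^*\rangle\le2\sqrt m$. Replacing $g$ by $h$ costs at most $2\delta$ per term, so the average iterate has expected error at most $2/\sqrt m+2\delta$. By Markov's inequality, $O(\varepsilon^{-2})$ batches suffice.

Next, let $m=\lceil\log(32d)/\log(1/\delta)\rceil\le2+\log d/\log(1/\delta)$. If $m\le\varepsilon^{-2}$, Theorem~\ref{thm:convex}(a) gives error at most $5\sqrt{m\delta}\le5\varepsilon^2\le\varepsilon$. This proves the upper bound.

For the lower bound, suppose that $1\le m\le c_1\min\{\varepsilon^{-2},\log d/\log(1/\delta)\}$, where $c_1=\min\{1/32,c^2/4\}$. Then $d\ge\delta^{-32m}$, which is large enough that $d/\Lambda\ge\sqrt d$. Take $K=2m$ in Theorem~\ref{thm:lower}. We have
\[
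(d/\Lambda)^{1/(4m)}\ge\delta^{-4}\quad\text{and}\quad K^8\le\varepsilon^{-16}\le\delta^{-3}.
\]
The minimum in~\eqref{eqn:lower} therefore equals $1$, and $\Err(m,d,\delta)\ge c/\sqrt{2m}>\varepsilon$.

\subsection{Proof of Theorem~\ref{thm:tail}}
Project $g^N(w)$ onto the ball of radius $G$. This does not increase its distance to $h(w)$, and it bounds that distance by $2G$. By~\eqref{eqn:tail}, the projected estimator has mean squared error at most
\[
\eta^2G^2+4G^2Ce^{-N\tau(\eta)}\le2\eta^2G^2 .
\]
Theorem~\ref{thm:convex}(b) gives error at most $13\sqrt{2\Lambda}\,\eta GD\le\varepsilon GD$.

\subsection{Proof of Theorem~\ref{thm:grad}}
Put $\delta=\varepsilon/(416J\sqrt\Lambda)$. Averaging $\lfloor\sigma^2/\delta^2\rfloor+1$ samples gives a $\delta$-accurate estimator. Let $F_0=f$, $v_0=0$, $v_0^*=w^*$, and $D_i=2^{-i}D$. For $i=1,\ldots,J$, define
\[
\lambda_i=\frac{104\sqrt\Lambda\,\delta}{D_{i-1}},\qquad F_i(w)=F_{i-1}(w)+\frac{\lambda_i}2\|w-v_{i-1}\|^2,
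\]
and let $v_i^*$ minimize $F_i$ over $\real^d$. Obtain $v_i$ by applying Theorem~\ref{thm:convex}(b) to $F_i$ on the ball of radius $D_{i-1}$ around $v_{i-1}$. Use new batches, failure probability $\rho/J$, and the gradient bound $2(L+\lambda_1+\cdots+\lambda_i)D_{i-1}$. The quadratic terms are known, so they add no estimation error.

We show by induction that $\|v_i-v_i^*\|\le D_i$ as long as no call fails. This holds for $i=0$. The point $v_i^*$ is a proximal step for $F_{i-1}$ from $v_{i-1}$, so firm nonexpansiveness gives
\begin{equation}\label{eqn:firm}
\|v_i^*-v_{i-1}\|^2+\|v_i^*-v_{i-1}^*\|^2\le\|v_{i-1}-v_{i-1}^*\|^2\le D_{i-1}^2 .
\end{equation}
Thus $v_i^*$ lies in the ball, and the stated gradient bound is valid there. If the call succeeds, strong convexity gives
\[
\|v_i-v_i^*\|^2\le26\sqrt\Lambda\,\delta D_{i-1}/\lambda_i=D_i^2 .
\]

With probability at least $1-\rho$, all calls succeed. By~\eqref{eqn:firm},
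\[
\|v_J^*-v_{i-1}\|\le\|v_i^*-v_{i-1}\|+\sum_{k>i}\|v_k^*-v_{k-1}^*\|\le2D_{i-1}.
\]
Since $\nabla F_J(v_J^*)=0$, we conclude that
\[
\|\nabla f(v_J)\|\le LD_J+\sum_{i=1}^J\lambda_i\|v_J^*-v_{i-1}\|\le\frac\varepsilon2+208J\sqrt\Lambda\,\delta=\varepsilon .
\]
The number of batches is $O(J\Lambda\log(2J/\rho))$, and multiplying by the batch size gives the stated number of samples.

\end{document}
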